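# AN EXPONENTIAL BARRIER FOR LINEAR MATRIX LAPLACIANS IN HYPERGRAPH PARTITIONING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a large matrix can replace the Laplacian tensor of a $k$-uniform hypergraph, where $k$ is fixed and even. We consider all symmetric matrices that depend affinely on the edge weights, with positive semidefinite edge terms, and whose smallest eigenvalue is a lower bound for the bisection width. Each matrix is evaluated at its worst vertex labeling. We prove that such a matrix needs size exponential in the number of vertices to improve on the clique expansion by a fixed amount, on any regular linear hypergraph of bounded degree whose clique expansion has a delocalized Fiedler vector. Exponential size is also needed to improve either the square or the factor $k$ in the Cheeger inequality. The statement about the square includes graphs. Finally, we construct hypergraphs on which the rescaled algebraic connectivity of the Laplacian tensor of Chen, Qi, and Zhang is nearly the bisection width, while every such matrix of subexponential size loses a factor of about $k/4$. No complexity assumption is used.

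**Key words.** Cheeger inequality, clique expansion, Fiedler vector, hypergraph partitioning, Laplacian tensor, spectrahedron

**AMS subject classifications.** 05C50, 05C65, 15A69, 68Q17, 90C22

## 1. Introduction.

Spectral partitioning rests on the fact that an eigenvalue bounds every cut from below. For graphs, this eigenvalue is the algebraic connectivity of Fiedler [8], and the Cheeger inequality [2] shows that the bound loses at most a square.

For a hypergraph, the simplest approach replaces each edge by a clique. Ihler, Wagner, and Wagner [13] showed that graphs cannot reproduce hypergraph cuts exactly. Agarwal, Branson, and Belongie [1] showed that several proposed hypergraph Laplacians reduce to clique or star expansions. These results leave room for larger matrices, such as those indexed by tuples or subsets of vertices [17, 21].

A different approach uses tensors. Building on Hu and Qi [12], Chen, Qi, and Zhang [6] introduced a normalized Laplacian tensor and bounded its second smallest Z-eigenvalue by the Cheeger constant. Its Fiedler vector outperformed the clique expansion in their experiments. This raises a basic question: is the tensor necessary, or would a better matrix do as well?

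Earlier obstructions are of three kinds. The first kind concerns the eigenvectors of specific graph Laplacians [10, 11]. The second kind is conditional. Under the small-set expansion hypothesis, the square in the Cheeger inequality is unavoidable in polynomial time [19], and no efficiently computable $n\times n$ matrix satisfies a rank-independent hypergraph Cheeger inequality [16]. The third kind consists of unconditional size bounds, known for semidefinite relaxations of constraint satisfaction problems [14, 15] and for spectrahedral representations of hyperbolicity cones [18]. Lower bounds for general semidefinite programs cannot yield our Theorem 4.2, since small semidefinite programs do beat its bound [3].

In this paper, we study all matrices $L(G)=A_0+\sum_e w_eA_e$ with $A_e\succeq0$. Their size $N$ is arbitrary, and we assume no locality, symmetry, or bound on their entries. Let $k$ be fixed and even. Suppose that the smallest eigenvalue of $L$ is a lower bound for the bisection width, and evaluate it at the worst vertex labeling. We prove three results for hypergraphs on $n$ vertices.

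- If $N=e^{o(n)}$, then on *every* regular linear hypergraph of bounded degree, this eigenvalue exceeds the clique-expansion Rayleigh quotient of any delocalized mean-zero vector by at most $o(1)$ (Corollary 2.4).
- If $N=e^{o(n)}$, then $L$ improves neither the square nor the factor $k$ in the Cheeger inequality. When $n$ is a power of two, its approximation ratio is $\Omega((n/\log(nN))^{1/4})$ (Theorem 4.2).
- For $k\ge4$, there are hypergraphs on which the tensor bound of [6] is nearly exact, while every $L$ with $N=e^{o(n)}$ loses a factor approaching $k^2/(4k-4)$ (Theorem 4.3).

The exponential threshold cannot be raised, because a diagonal matrix of size less than $2^n$ gives the bisection width exactly.

All three results follow from one comparison theorem. It says that a small matrix cannot distinguish a real test vector on a sparse hypergraph from a true cut in a dense one. The proof starts by trading matrix size for polynomial degree, an idea used by Lee, Raghavendra, and Steurer [15]. It then builds a trial vector as a product with local corrections, in the spirit of trial states for dilute Bose gases [7].

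Section 2 introduces matrix Laplacians and states the comparison theorem, which is proved in section 3. Section 4 applies it to the Cheeger inequality and to the Laplacian tensor. Section 5 concludes.

## 2. Hypergraph partitioning using a matrix Laplacian.

### 2.1. Preliminary and motivation.

Throughout, $k\ge2$ and $n\ge2k$ are even. We identify a $k$-uniform hypergraph $G$ on $V=\{1,\dots,n\}$ with its vector of weights $w_e\ge0$, indexed by all $k$-subsets of $V$. Its edges are the sets of positive weight. We call $G$

- *regular* if every degree $\sum_{e\ni i}w_e$ equals $k/n$, so that the total weight is one;
- *$\Delta$-sparse* if every vertex lies in at most $\Delta$ edges;
- *linear* if any two edges share at most one vertex.

Let $J$ be the regular hypergraph with equal weights on all $k$-sets. For a permutation $\pi$ of $V$, we write $\pi G$ and $\pi\mathbf x$ for the relabeled hypergraph and vector.

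Let $\operatorname{cut}(X)$ be the total weight of the edges meeting both $X$ and its complement. Define

$$
\operatorname{bis}(G)=\min_{|X|=n/2}\operatorname{cut}(X),\qquad
\phi(G)=\min_{0<|X|\le n/2}\frac{n\operatorname{cut}(X)}{2|X|}.
$$

For regular $G$, we have $\phi(G)\le\operatorname{bis}(G)\le1$, and $\phi(G)=\frac k2h_G$, where $h_G$ is the Cheeger constant of [6].

A vector $\mathbf y\in\mathbb R^n$ is *standardized* if $\sum_iy_i=0$ and $\|\mathbf y\|^2=n$. With $\bar y_e$ the mean of $\mathbf y$ on $e$, put

$$
\mathcal E_G(\mathbf y)=\sum_ew_e\,\frac1k\sum_{i\in e}(y_i-\bar y_e)^2,\qquad
\mu(G)=\min_{\mathbf y\text{ standardized}}\mathcal E_G(\mathbf y).
$$

Up to scaling, $\mu(G)$ is the algebraic connectivity of the clique expansion. For regular $G$, we have $0\le\mathcal E_G(\mathbf y)\le\|\mathbf y\|^2/n$. The following Cheeger inequality is standard (see [5]). Appendix A proves it in our normalization.

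**Lemma 2.1.** *If $G$ is regular, then $\phi(G)^2/(4k)\le\mu(G)\le\phi(G)$.*

### 2.2. Matrix Laplacians.

**Definition 2.2.** *A matrix Laplacian of size $N$ is a map*

$$
L(G)=A_0+\sum_ew_eA_e,
$$

*where $A_0$ and the $A_e$ are real symmetric $N\times N$ matrices and every $A_e\succeq0$. Let $\lambda_L(G)$ be the smallest eigenvalue of $L(G)$, and put*

$$
\underline\lambda_L(G)=\min_\pi\lambda_L(\pi G).
$$

*We call $L$ sound if $\lambda_L(G)\le\operatorname{bis}(G)$ whenever all degrees of $G$ are equal.*

If $\lambda_L$ does not depend on the vertex labels, then $\underline\lambda_L=\lambda_L$. The condition $A_e\succeq0$ is automatic if $\lambda_L\ge0$ on all hypergraphs, as one sees by letting $w_e\to\infty$. Any $L$ with $\lambda_L\le\phi$ is sound.

*Example 1.* The matrix of the form $n\mathcal E_G$ on $\mathbf 1^\perp$ is sound, with $\lambda_L=\mu$. The diagonal matrix listing the cuts of all bisections is sound, with $\lambda_L=\operatorname{bis}$.

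*Example 2.* Unnormalized Laplacians on tuples or subsets of vertices, simplicial up-Laplacians, and the square flattening of the Laplacian tensor of [12] are matrix Laplacians. The class is closed under shifts, positive scalings, direct sums, and compression to a fixed subspace, which removes trivial eigenvectors. Normalization by vertex degrees is also covered, since it is a constant scaling on regular hypergraphs.

*Remark.* The definition excludes matrices that are otherwise nonlinear in the weights, such as nonbacktracking operators. It also excludes eigenvalues optimized over auxiliary variables.

### 2.3. The comparison theorem.

A *profile* is a probability distribution $\nu$ on $\{0,\dots,k\}$ with mean $k/2$. Let $\mathbf x\in\{\pm1\}^n$ be balanced, that is, $\sum_i x_i=0$. Let $W_{\mathbf x}^{(t)}$ be the uniform distribution on the $k$-sets containing exactly $t$ plus signs of $\mathbf x$. The *planted hypergraph*

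$$
W^\nu_{\mathbf x}=\sum_t\nu_tW^{(t)}_{\mathbf x}
$$

is regular, and the clique-expansion energy of $\mathbf x$ in it is

$$
r(\nu)=\sum_t\nu_t\,\frac{4t(k-t)}{k^2}.
$$

There is a constant $C_0=C_0(k)\ge1$ such that, entrywise,

$$
W^{(t)}_{\mathbf x}\le C_0J\qquad\text{for all }t\text{ and }\mathbf x.\tag{1}
$$

**Theorem 2.3.** *For all $k,\Delta,B$ and $\varepsilon>0$, there is $c>0$ with the following property. Let $G$ be regular, linear, and $\Delta$-sparse. Let $\mathbf y$ be standardized with $\|\mathbf y\|_\infty\le B$, and let $\nu$ be any profile with $r(\nu)=\mathcal E_G(\mathbf y)$. Then every matrix Laplacian with $\log(nN)\le cn$ satisfies*

$$
\underline\lambda_L(G)\le\max_{\mathbf x\text{ balanced}}\lambda_L(W^\nu_{\mathbf x}+\varepsilon J).\tag{2}
$$

For $r\in[0,1]$, the profile with $\nu_{k/2}=r$ and $\nu_0=\nu_k=(1-r)/2$ has $r(\nu)=r$, and its planted cut has weight $r$. For this profile and sound $L$,

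$$
\lambda_L(W^\nu_{\mathbf x}+\varepsilon J)\le r+\varepsilon.\tag{3}
$$

**Corollary 2.4.** *Under the hypotheses of Theorem 2.3, every sound $L$ satisfies*

$$
\underline\lambda_L(G)\le\mathcal E_G(\mathbf y)+\varepsilon.
$$

*In particular, $\underline\lambda_L(G)\le\mu(G)+\varepsilon$ if a standardized minimizer of $\mathcal E_G$ is bounded by $B$. If $G$ is also vertex-transitive, this last inequality holds without a boundedness assumption, with $c=c(k,\Delta,\varepsilon)$.*

*Proof.* The first two assertions follow from (2) and (3).

In the transitive case, let $\mathbf z$ be an isotropic Gaussian vector in the eigenspace of $\mu(G)$ in $\mathbf 1^\perp$. By transitivity, we may scale it so that every coordinate has variance one. Given $0<\delta<1/2$, clip its coordinates to $[-B_0,B_0]$ to obtain $\mathbf z'$. Choose $B_0=B_0(\delta)$ so that $\mathbb E\|\mathbf z-\mathbf z'\|^2\le\delta^2n/2$.

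Some realization has $\|\mathbf z\|^2-\delta^{-2}\|\mathbf z-\mathbf z'\|^2\ge n/2$. Centering and rescaling $\mathbf z'$ gives a standardized $\mathbf y$ with $\|\mathbf y\|_\infty=O(B_0)$ and $\mathcal E_G(\mathbf y)\le\mu(G)+O(\delta)$. Take $\delta$ small and apply the first assertion with $\varepsilon/2$. ∎

## 3. Constructing the trial vector.

We prove a quantitative form of Theorem 2.3. For even $R\ge2$, a *block system* is a family of $m=\lfloor n/R\rfloor$ disjoint $R$-subsets of $V$, called blocks. A vector is *adapted* if it sums to zero on every block and vanishes outside the blocks. Let $S(e)$ be the set of blocks meeting $e$. An edge $e$ is *good* if $|S(e)|=k$ and no other edge meets two blocks of $S(e)$.

**Theorem 3.1.** *For all $k,\Delta,B,R$, there is $C$ with the following property. Let $G$ be regular and $\Delta$-sparse, with a block system in which the edges that are not good have total weight $\beta$. Let $\mathbf y$ be standardized and adapted, with $\|\mathbf y\|_\infty\le B$. Let $\nu$ be a profile with $r(\nu)=\mathcal E_G(\mathbf y)$. Then every matrix Laplacian of size $N$ satisfies* (2) *with*

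$$
\varepsilon=C\Big(\beta+\sqrt{\log(nN)/n}\Big).
$$

In the proof of this theorem, implied constants depend only on $k,\Delta,B,R$. The constant $C$ is chosen last, and we put $\eta=\varepsilon/3$.

### 3.1. A witness of low degree.

For a family of matrices $(A_e)$, write $A(G)=\sum_ew_eA_e$. Put $A_0'=A_0-\underline\lambda_L(G)I$ and

$$
M_e=A_e+A_0',\qquad P_e=M_e+2A(J).
$$

Then $M(\pi G)\succeq0$ for every $\pi$. Averaging over $\pi$ gives $A_0'+A(J)\succeq0$, and hence

$$
-P_e\preceq M_e\preceq P_e.\tag{4}
$$

It suffices to find a balanced $\mathbf x$ such that

$$
M(W^\nu_{\mathbf x})+\eta P(J)\succeq0.\tag{5}
$$

Indeed, (5) reads $(1+\eta)A_0'+A(W^\nu_{\mathbf x}+\varepsilon J)\succeq0$. Dividing by $1+\eta$ and using $A_e\succeq0$ gives (2).

By (4), every $P_e$ and $M_e$ vanishes on $\ker P(J)$. We discard this kernel and apply a congruence, so that $P(J)=I$. Then $\|M(W^\nu_{\mathbf x})\|\le C_0$ by (1) and (4).

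Suppose that (5) fails for every $\mathbf x$. Then $\eta<C_0$, which forces $n$ to be large when $C$ is large. For a positive multiple $D$ of $k$, define

$$
\psi(\mathbf x)=\big(I-M(W^\nu_{\mathbf x})/C_0\big)^{D/k}.
$$

We use the trace inner product on matrices. The matrix $M(W^\nu_{\mathbf x})$ has an eigenvalue below $-\eta$. Comparing its contribution with that of the eigenvalues above $-\eta/2$, we get

$$
\Big\langle\psi(\mathbf x),\big(M(W^\nu_{\mathbf x})+\tfrac\eta2I\big)\psi(\mathbf x)\Big\rangle
\le-\frac\eta2\Big(1+\frac\eta{C_0}\Big)^{2D/k}+2C_0N\Big(1+\frac\eta{2C_0}\Big)^{2D/k}.
$$

Since $\eta\ge1/n$, the right side is negative for some $D=O(\eta^{-1}\log(nN))$. Fix this $D$, and scale $\psi$ so that $\mathbb E_{\mathbf x}\|\psi(\mathbf x)\|^2=1$ for uniform balanced $\mathbf x$. Then

$$
\sum_t\nu_t\vartheta_t\le-\frac\eta2,\qquad\text{where }
\vartheta_t=\mathbb E_{\mathbf x}\big\langle\psi(\mathbf x),M(W^{(t)}_{\mathbf x})\psi(\mathbf x)\big\rangle.\tag{6}
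$$

Each weight of $W^\nu_{\mathbf x}$ depends on $k$ coordinates of $\mathbf x$. So $\psi$ is a sum of terms that each depend on at most $D$ coordinates. We set

$$
\gamma=\frac{D+k}m,\qquad\text{so that}\qquad\frac1n\le\gamma=O(\eta/C^2).\tag{7}
$$

In particular, we may assume that $\gamma$ is as small as needed. The size $N$ plays no further role.

### 3.2. Reduction to a single edge.

Let $\Omega$ be the set of balanced vectors in $\{\pm1\}^R$, with the uniform probability measure, and let $\mathcal U=L^2(\Omega)$. Number the vertices of each block, and fix a balanced choice of signs outside the blocks. Each $s\in\Omega^m$ is then a balanced sign vector on $V$.

On any product of copies of $\Omega$, let $\delta_s$ be the density of the point mass at $s$. Thus $\mathbb E_s\delta_s\delta_s^\top=I$ for uniform $s$.

For $f\in\mathcal U^{\otimes m}$ and a $k$-set $e$, define

$$
\psi_\pi(f)=\mathbb E_sf(s)\psi(\pi s),\qquad
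Q_e(f)=\mathbb E_\pi\big\langle\psi_\pi(f),M_{\pi e}\psi_\pi(f)\big\rangle,
$$

where $\pi$ is a uniform permutation of $V$. Define $Q_e^+$ in the same way with $P$ in place of $M$. Then $|Q_e|\le Q_e^+$. Since $M(\pi G)\succeq0$ for every $\pi$,

$$
\sum_ew_eQ_e(f)\ge0\qquad\text{for every }f.\tag{8}
$$

We will construct a signed function $f$ that violates (8). If $e$ contains $t$ plus signs of $s$, then $\pi e$ has law $W^{(t)}_{\pi s}$ given $\pi s$. Hence

$$
Q_e(\delta_s)=\vartheta_t,\qquad Q^+_e(\delta_s)\le C_0.\tag{9}
$$

By Young's rule [20], the representation $\mathcal U$ of the symmetric group $\mathfrak S_R$ splits as

$$
\mathcal U=U_0\oplus U_1\oplus\dots\oplus U_{R/2}
$$

into pairwise inequivalent, absolutely irreducible representations. Here $U_0$ consists of the constants and $U_1$ of the linear functions. Let $\Pi_a$ be the projection onto $U_a$, and let $d_a=\dim U_a$. By transitivity on $\Omega$, we have $\|\Pi_a\delta_s\|^2=d_a$ for every $s\in\Omega$.

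A *pattern* $\alpha$ assigns a type $\alpha_b\in\{0,\dots,R/2\}$ to each block $b$. Its *support* is the set of blocks of nonzero type. Its *level* $\mathbf j=(j_1,\dots,j_{R/2})$ counts the blocks of each nonzero type, and $|\mathbf j|=\sum_aj_a$. We write $f_\alpha$ for the component of $f$ in $\bigotimes_bU_{\alpha_b}$.

Given a set $S$ of blocks, keep those components of $f$ whose pattern outside $S$ has level $\mathbf j$. Arrange them, in orthonormal bases, as a matrix $F$ with rows indexed by a basis of $\mathcal U^{\otimes S}$. Put

$$
\Gamma^S_{\mathbf j}(f)=FF^\top,\qquad
Y^S_{\mathbf j}=\frac{(m-|S|)!}{(m-|S|-|\mathbf j|)!}\prod_{a\ge1}\frac{d_a^{\,j_a}}{j_a!}.
$$

For $u\in\mathcal U^{\otimes S}$ and any configuration $s$ outside $S$, we have $\Gamma^S_{\mathbf j}(u\otimes\delta_s)=Y^S_{\mathbf j}uu^\top$.

**Lemma 3.2.** *Let $e$ be a $k$-set and $S=S(e)$. There is a symmetric operator $q_e$ on $\mathcal U^{\otimes S}$, with $\|q_e\|\le C_0$, such that the following hold.*

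(a) *$u^\top q_eu=Q_e(u\otimes\delta_s)$ for every $u$ and every configuration $s$ outside $S$.*

(b) *If $\|\Gamma^S_{\mathbf j}(f)/Y^S_{\mathbf j}-uu^\top\|\le\varrho$ for all $|\mathbf j|\le D$, then $|Q_e(f)-u^\top q_eu|\le C_0\varrho$.*

*Proof.* Let $\pi_0$ be a permutation that maps blocks to blocks and fixes the other vertices. Then $\psi_\pi(\pi_0f)=\psi_{\pi\pi_0}(f)$, so

$$
Q_{\pi_0e}(\pi_0f)=Q_e(f),\tag{10}
$$

and likewise for $Q^+$. In particular, $Q_e$ is invariant under independent permutations within the blocks outside $S$.

Different patterns outside $S$ give inequivalent, absolutely irreducible representations of this product group. By Schur's lemma, $Q_e$ is a direct sum over these patterns of a form on $\mathcal U^{\otimes S}$ tensored with the inner product. Permuting the blocks outside $S$ shows that this form depends only on the level. It vanishes when $|\mathbf j|>D$, since each term of $\psi(\pi s)$ depends on at most $D$ blocks. Therefore

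$$
Q_e(f)=\sum_{|\mathbf j|\le D}\operatorname{tr}\big(q_{\mathbf j}\Gamma^S_{\mathbf j}(f)\big)
$$

for some symmetric matrices $q_{\mathbf j}$. The same holds for $Q_e^+$ with matrices $q^+_{\mathbf j}\succeq\pm q_{\mathbf j}$.

Set $q_e=\sum_{\mathbf j}Y^S_{\mathbf j}q_{\mathbf j}$ and $q^+_e=\sum_{\mathbf j}Y^S_{\mathbf j}q^+_{\mathbf j}$. This gives (a). By (9),

$$
\|q_e\|\le\operatorname{tr}q_e^+=\mathbb E_{s'\in\Omega^S}\,\delta_{s'}^\top q_e^+\delta_{s'}\le C_0.
$$

Finally, $|\operatorname{tr}(q_{\mathbf j}E)|\le\|E\|\operatorname{tr}q^+_{\mathbf j}$ for every symmetric $E$. Summing over $\mathbf j$ gives (b). ∎

### 3.3. Matching moments on an edge.

For $\mathbf z\in\mathbb R^R$ with zero sum, let $\iota(\mathbf z)\in U_1$ be the function $s\mapsto\frac{R-1}R\mathbf z^\top s$. On $\Omega$ we have $\mathbb E\,ss^\top=\frac R{R-1}(I-\mathbf 1\mathbf 1^\top/R)$. Hence the inner product of $\iota(\mathbf z)$ with the $i$th coordinate function is $z_i$. Also $\Pi_1\delta_s=\iota(s)$ and $\|\iota(\mathbf z)\|^2=\frac{R-1}R\|\mathbf z\|^2$.

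Fix $s^0\in\Omega$. For each block $b$, let $\mathbf y_b$ be the restriction of $\mathbf y$ to $b$, and define

$$
u_b=\delta_{s^0}+\iota(\mathbf y_b-s^0).
$$

Then $\Pi_0u_b=1$, $\Pi_1u_b=\iota(\mathbf y_b)$, and $\|u_b\|=O(1)$. Since $\|\mathbf y\|^2=n$ and $d_1=R-1$,

$$
\sum_b\|\Pi_au_b\|^2=md_a+O(1)\qquad\text{for }a\ge1.\tag{11}
$$

The *affine part* of a function is the sum of its components supported on at most one block.

**Lemma 3.3.** *For each good edge $e$, there is $u_e\in\mathcal U^{\otimes S(e)}$ with norm $O(1)$ and affine part $1+\sum_{b\in S(e)}(u_b-1)$, such that*

$$
\sum_{e\text{ good}}w_e\,u_e^\top q_eu_e\le\sum_t\nu_t\vartheta_t+O(\beta+1/n).
$$

*Proof.* Suppose that $|S(e)|=k$. A *frame* of $e$ is an ordering $v_1,\dots,v_k$ of $e$, together with a renumbering of the block of each $v_i$ that puts $v_i$ first. A frame identifies $\mathcal U^{\otimes S(e)}$ with $\mathcal U^{\otimes k}$. By (10) and Lemma 3.2(a), it turns $q_e$ into an operator $q$ that depends on neither the set nor the frame. We compare two random elements of $\mathcal U^{\otimes k}$.

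First, draw $t$ from $\nu$, and draw signs $x_1,\dots,x_k$ uniformly subject to having $t$ plus signs. Given the signs, draw independent uniform $s_i\in\Omega$ with first coordinate $x_i$. Put $\mathbf s=(s_1,\dots,s_k)$. By (9),

$$
\mathbb E\,\delta_{\mathbf s}^\top q\,\delta_{\mathbf s}=\sum_t\nu_t\vartheta_t.\tag{12}
$$

The affine part of $\delta_{\mathbf s}$ is $\xi=1+\sum_i(\delta_{s_i}-1)$, where the $i$th term lies in the $i$th factor.

Second, draw $e$ from the weights of $G$, and choose a uniform frame. Let $u^i$ be the renumbered function $u_b$ of the block containing $v_i$. Put $\zeta=1+\sum_i(u^i-1)$. If $|S(e)|<k$, use an independent renumbering for each $i$, and take $u^i=1$ when $v_i$ lies in no block. We claim that

$$
\mathbb E\,\zeta\zeta^\top=\mathbb E\,\xi\xi^\top+O(1/n).\tag{13}
$$

Each $s_i$ is uniform on $\Omega$, so $\mathbb E\delta_{s_i}=1$ and $\mathbb E\delta_{s_i}\delta_{s_i}^\top=I$. By regularity, $v_i$ is uniform on $V$. Given that it lies in a block, both the block and its renumbering are uniform. Schur's lemma and (11) give $\mathbb Eu^i=1$ and $\mathbb Eu^i(u^i)^\top=I+O(1/n)$.

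For the cross moments, let $\chi\in\mathcal U$ be the first coordinate function. The stabilizer of the first coordinate has two orbits on $\Omega$, so $1$ and $\chi$ form an orthonormal basis of its invariant functions. Thus

$$
\mathbb E[\delta_{s_i}\mid x_1,\dots,x_k]=1+x_i\chi,\qquad
\mathbb E[u^i\mid v_1,\dots,v_k]=1+y_{v_i}\chi.
$$

In both experiments, the factors are conditionally independent. Moreover, $\mathbb Ex_i=\mathbb Ey_{v_i}=0$, and for $i\ne i'$,

$$
\mathbb E\,x_ix_{i'}=1-\tfrac k{k-1}r(\nu)=1-\tfrac k{k-1}\mathcal E_G(\mathbf y)=\mathbb E\,y_{v_i}y_{v_{i'}}.
$$

This proves (13).

Now regress the nonaffine part of $\delta_{\mathbf s}$ on $\xi$ by least squares. We obtain

$$
\delta_{\mathbf s}=\xi+T\xi+z,\qquad\mathbb E\,z\xi^\top=0,
$$

where $z$ and all vectors in the range of $T$ have zero affine part. The constant component of $\xi$ is $1$, so $\mathbb Ez=0$.

We may take $\|T\|=O(1)$ uniformly in $\nu$. Indeed, consider the span of the values that $\xi$ takes with positive probability. On this span, Cramer's rule and the Cauchy–Binet formula express $T$ as a convex combination of maps that interpolate exactly at a basis of such values [4]. These maps belong to a finite set determined by $k$ and $R$. We let $T$ vanish on the orthogonal complement.

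Put $u_e=\zeta+T\zeta+z'$, where $z'$ is an independent copy of $z$. It has the required affine part and norm $O(1)$. By (13),

$$
\mathbb E\,u_eu_e^\top=\mathbb E\,\delta_{\mathbf s}\delta_{\mathbf s}^\top+O(1/n).
$$

Take the trace against $q$ and use (12). Omitting the edges that are not good changes the expectation by $O(\beta)$. Finally, fix for each good edge a frame and a value of $z'$ that minimize $u_e^\top qu_e$. ∎

### 3.4. Gluing the edges.

The functions $u_e$ were chosen separately. We now realize them simultaneously, up to a small error. This is possible because a pattern of level at most $D$ occupies few blocks.

**Lemma 3.4.** *There is $f\in\mathcal U^{\otimes m}$ such that, for all $|\mathbf j|\le D$,*

$$
\frac{\Gamma^{S(e)}_{\mathbf j}(f)}{Y^{S(e)}_{\mathbf j}}=
\begin{cases}
u_eu_e^\top+O(\gamma)&\text{if }e\text{ is a good edge},\\
O(1)&\text{if }e\text{ is any edge}.
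\end{cases}
$$

*Proof.* Call two blocks adjacent if some edge meets both. Each block has $O(1)$ neighbors. We define a function $g$ through its components $g_\alpha$.

- If the support of $\alpha$ is empty, then $g_\alpha=1$.
- If the support is $\{b\}$, then $g_\alpha=(u_b)_\alpha$.
- If the support is connected and has at least two blocks, then $g_\alpha=(u_e)_\alpha$ when the support lies in $S(e)$ for a good edge $e$. Such an edge is unique. If there is none, then $g_\alpha=0$.
- If the support is disconnected, then $g_\alpha$ is the product of the functions assigned to its connected components.

Call $\|g_\alpha\|^2$ the *mass* of $\alpha$. Mass is multiplicative over connected components. A component of nonzero mass has at most $k$ blocks and mass $O(1)$. Let $Z_{\mathbf j}$ be the total mass at level $\mathbf j$, and let $\mathbf e_a$ be the $a$th unit vector. We first show that

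$$
(j_a+1)Z_{\mathbf j+\mathbf e_a}=(1+O(\gamma))\,md_aZ_{\mathbf j}\qquad\text{for }|\mathbf j|<D+k.\tag{14}
$$

The left side counts, by mass, the patterns of level $\mathbf j+\mathbf e_a$ with one marked block of type $a$. Those with an isolated mark arise by adding a block to a pattern of level $\mathbf j$, and only $O(|\mathbf j|)$ positions are forbidden. By (11), they contribute $(1+O(\gamma))md_aZ_{\mathbf j}$.

This contribution alone shows that $0<Z_{\mathbf j}\le2\gamma Z_{\mathbf j+\mathbf e_a}$. Consequently, for any $K=O(1)$,

$$
\sum_{\mathbf i\le\mathbf j,\ 1\le|\mathbf j-\mathbf i|\le K}Z_{\mathbf i}=O(\gamma)Z_{\mathbf j}.\tag{15}
$$

If the mark is not isolated, delete its component. There are $O(m)$ choices for the marked component with its types. What remains has a level $\mathbf i\le\mathbf j$ with $1\le|\mathbf j-\mathbf i|<k$. By (15), these patterns contribute $O(\gamma)mZ_{\mathbf j}$. This proves (14).

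The numbers $Y^\emptyset_{\mathbf j}$ also satisfy (14). Put $\kappa_{\mathbf j}=(Y^\emptyset_{\mathbf j}/Z_{\mathbf j})^{1/2}$ for $|\mathbf j|\le D+k$. Then

$$
\kappa_{\mathbf j+\mathbf i}=(1+O(\gamma))\kappa_{\mathbf j}\qquad\text{for }|\mathbf j|\le D,\ \mathbf i\ge\mathbf 0,\ |\mathbf i|\le k.\tag{16}
$$

Define $f_\alpha=\kappa_{\mathbf j}g_\alpha$ if $\alpha$ has level $\mathbf j$ with $|\mathbf j|\le D+k$, and $f_\alpha=0$ otherwise.

Fix an edge $e$ and a level $\mathbf j$ with $|\mathbf j|\le D$. Let $S=S(e)$, and let $S^+$ consist of $S$ and its neighbors. Let $g_S$ be the sum of the components of $g$ supported in $S$. Then $\|g_S\|=O(1)$. If $e$ is good, then $g_S=u_e$, because every nonempty subset of $S$ is connected.

The matrix $\Gamma^S_{\mathbf j}(f)$ is a sum of positive semidefinite terms, one for each pattern of level $\mathbf j$ outside $S$. Call such a pattern *near* if its support meets $S^+$, and *far* otherwise.

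Take a near pattern and any extension of it to $S$ with nonzero mass. Delete all components meeting $S^+$. There are $O(1)$ choices for the deleted part, each of mass $O(1)$, and at least one deleted block lies outside $S$. By (15), all these extensions have total mass $O(\gamma)Z_{\mathbf j}$. By (16), the near terms have total trace $O(\gamma)Y^\emptyset_{\mathbf j}$.

The same deletion shows that the full patterns of level $\mathbf j$ meeting $S^+$ have total mass $O(\gamma)Z_{\mathbf j}$. Hence the far patterns have total mass $(1-O(\gamma))Z_{\mathbf j}$. For a far pattern $\alpha$, the corresponding part of $g$ is $g_S\otimes g_\alpha$. By (16), its term in $\Gamma^S_{\mathbf j}(f)$ is

$$
\kappa_{\mathbf j}^2\|g_\alpha\|^2\big(g_Sg_S^\top+O(\gamma)\big).
$$

Summing gives $\Gamma^S_{\mathbf j}(f)=Y^\emptyset_{\mathbf j}(g_Sg_S^\top+O(\gamma))$. Since $Y^S_{\mathbf j}=(1+O(\gamma))Y^\emptyset_{\mathbf j}$, the lemma follows. ∎

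### 3.5. Proofs of the comparison theorems.

*Proof of Theorem 3.1.* Insert the function $f$ of Lemma 3.4 into (8). Apply Lemma 3.2(b) with $u=u_e$ on the good edges and $u=0$ on the others. By Lemma 3.3, (6), and (7),

$$
0\le\sum_ew_eQ_e(f)\le-\frac\eta2+O(\beta+\gamma)=-\frac\eta2+O\Big(\frac\eta C\Big).
$$

This is impossible for large $C$. So (5) holds for some $\mathbf x$. ∎

*Proof of Theorem 2.3.* We first choose a large even $R=R(k,\varepsilon)$, and then a small $c$. The hypothesis $\log(nN)\le cn$ makes $n$ as large as needed. Take a uniformly random block system.

A given edge $e$ has $|S(e)|<k$ with probability $O(1/n)$. Suppose that another edge $e'$ meets the blocks of two vertices $u,v\in e$, in vertices $u'$ and $v'$. By linearity, we cannot have both $u'=u$ and $v'=v$. If exactly one equality holds, there are $O(1)$ choices, each with probability $O(1/n)$. If neither holds, there are $O(n)$ choices, each with probability $O(1/n^2)$. Hence $\mathbb E\beta=O(1/n)$.

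Obtain $\mathbf y'$ from $\mathbf y$ by subtracting the mean on each block and setting the remaining entries to zero. Each block mean has second moment at most $1/R$. So

$$
\mathbb E\|\mathbf y-\mathbf y'\|^2\le n/R+RB^2\le2n/R.
$$

By Markov's inequality, some block system has both $\beta=O(1/n)$ and $\|\mathbf y-\mathbf y'\|^2\le6n/R$. The vector $\mathbf y''=\sqrt n\,\mathbf y'/\|\mathbf y'\|$ is standardized and adapted, with $\|\mathbf y''\|_\infty\le4B$ and $\|\mathbf y''-\mathbf y\|\le5\sqrt{n/R}$. Therefore $r'=\mathcal E_G(\mathbf y'')$ satisfies $|r'-r(\nu)|\le10/\sqrt R$.

Let $\nu^0$ be uniform on $\{0,k\}$, and let $\nu^1$ be the point mass at $k/2$. Then $r(\nu^0)=0$ and $r(\nu^1)=1$. Since $\nu$ has mean $k/2$, we have

$$
\|\nu-\nu^0\|_1=O_k(r(\nu)),\qquad\|\nu-\nu^1\|_1=O_k(1-r(\nu)).
$$

Mixing $\nu$ with $\nu^0$ or $\nu^1$ thus gives a profile $\nu'$ with $r(\nu')=r'$ and $\|\nu'-\nu\|_1=O_k(R^{-1/2})$. By (1), we can choose $R$ so that $W^{\nu'}_{\mathbf x}\le W^\nu_{\mathbf x}+\frac\varepsilon2J$.

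Apply Theorem 3.1 to $\mathbf y''$ and $\nu'$. Its error is at most $\varepsilon/2$ for small $c$. Since $\lambda_L$ is nondecreasing in the weights, (2) follows. ∎

## 4. Applications.

### 4.1. Rings of expanders.

We use the following theorem of Friedman [9]. For every $\delta>0$, the union of two independent uniform Hamilton cycles on $p$ vertices has second adjacency eigenvalue at most $2\sqrt3+\delta$, with probability tending to one.

Let $p$ be even and large in terms of $k$. Choose independent uniform permutations $\pi_1,\pi_2$ of $\mathbb Z_p$. Let $H$ put weight $1/(2p)$ on each set

$$
\{\pi_j(t+2^a):0\le a<k\},\qquad j=1,2,\quad t\in\mathbb Z_p,
$$

adding weights if sets coincide. Then $H$ is regular and $2k$-sparse. The differences $2^a-2^{a'}$ with $a\ne a'$ are distinct, so two sets with the same $j$ share at most one vertex. The expected number of pairs with different $j$ that share two vertices is $O_k(1)$.

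The vertices with $a=0,1$ trace two random Hamilton cycles. With high probability their Laplacian gap exceeds $1/2$, and then every $X$ with $|X|\le p/2$ cuts at least $|X|/4$ of their edges. So we can fix $H$ with $O_k(1)$ pairs of edges sharing two vertices, and with

$$
\phi(H)\ge\frac1{16},\qquad\mu(H)\ge\frac1{1024k}.\tag{17}
$$

The second bound follows from Lemma 2.1.

Now let $\ell\ge2$ be even, $0<\omega\le1/2$, and $n=\ell p$. We define $G_{\ell,\omega}$ on $\mathbb Z_\ell\times\mathbb Z_p$. Each group $\{i\}\times\mathbb Z_p$ carries a copy of $H$, scaled by $(1-\omega)/\ell$. For each $(i,t)$, we add a *link* of weight $\omega/n$,

$$
\{(i,t+2^a):0\le a<k-1\}\cup\{(i+1,t+2^{k-1})\}.
$$

The result is regular and $3k$-sparse.

**Lemma 4.1.** *The copies of $H$ can be placed so that every sound matrix Laplacian of size $N$ satisfies*

$$
\underline\lambda_L(G_{\ell,\omega})\le\frac{4(k-1)}{k^2}\,\omega\sin^2\frac\pi\ell+O_k\Big(\frac\ell n+\sqrt{\frac{\log(nN)}n}\Big).
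$$

*Proof.* Label the copies independently at random. Form blocks of size $R=2$ by matching group $i$ with group $i+\ell/2$ through independent uniform bijections.

Two links share at most one vertex. In each group, the expected number of pairs of edges sharing two vertices is $O_k(1)$. For edges outside such pairs, the count in the proof of Theorem 2.3 applies with $p$ in place of $n$, since only $O(1)$ groups are involved. Hence some choice has $\beta=O_k(\ell/n)$.

On group $i$, let $\mathbf y$ equal $\sqrt2\cos(2\pi i/\ell)$ if $\ell\ge4$, and $(-1)^i$ if $\ell=2$. This vector is standardized and adapted. Only the links contribute to its energy. A link between groups with values $z$ and $z'$ has variance $(k-1)(z-z')^2/k^2$. Thus

$$
\mathcal E_{G_{\ell,\omega}}(\mathbf y)=\frac{4(k-1)}{k^2}\,\omega\sin^2\frac\pi\ell.
$$

Apply Theorem 3.1 and (3). ∎

### 4.2. The Cheeger inequality.

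**Theorem 4.2.** *For each even $k\ge2$, there is $c_k>0$ with the following property. Let $\ell\ge4$ be even, let $2\ell$ divide $n$, and suppose that $\log(nN)\le c_kn/\ell^4$. Then there is a regular $3k$-sparse hypergraph $G$ on $n$ vertices such that*

$$
\frac1{18\ell}\le\phi(G)\le\frac2{3\ell}
\qquad\text{and}\qquad
\underline\lambda_L(G)\le\frac{14}{k\ell^2}\le4536\,\frac{\phi(G)^2}k
$$

*for every sound matrix Laplacian $L$ of size $N$.*

*Proof.* Take $G=G_{\ell,1/3}$. For small $c_k$, the hypothesis makes $p=n/\ell$ large. Since $4\pi^2/3<14$, Lemma 4.1 gives the eigenvalue bound. Cutting the ring into two equal arcs gives $\phi(G)\le2/(3\ell)$.

Let $X$ have density $x_i$ in group $i$ and overall density $\bar x\le1/2$. The first and last vertices of the links form a perfect matching between consecutive groups. Together with (17), this gives

$$
\operatorname{cut}(X)\ge\frac1{12\ell}\sum_i\min(x_i,1-x_i)+\frac1{3\ell}\sum_i|x_i-x_{i+1}|.
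$$

If every $x_i\le3/4$, the first term is at least $\bar x/36$. Otherwise $\sum_i|x_i-x_{i+1}|\ge1/2$, and the second term is at least $\bar x/(3\ell)$. In both cases, $\operatorname{cut}(X)/(2\bar x)\ge1/(18\ell)$. ∎

For fixed $\ell$, the theorem applies up to size $e^{\Omega(n)}$. So the lower bound of Lemma 2.1 is optimal, up to an absolute constant, among all sound matrix Laplacians of subexponential size.

We may also let $\ell$ grow. Suppose that $n$ is a power of two and $\log(nN)=o(n)$, and take for $\ell$ the largest admissible power of two. Then

$$
\underline\lambda_L(G)\le O_k\big((\log(nN)/n)^{1/4}\big)\,\phi(G).
$$

Thus an approximation ratio of $n^{o(1)}$ requires size $\exp(n^{1-o(1)})$, even for graphs. In contrast, a semidefinite program of polynomial size attains the ratio $O(\sqrt{\log n})$ for graphs [3].

### 4.3. The Laplacian tensor.

Let $\lambda_1(G)$ be the second smallest Z-eigenvalue of the normalized Laplacian tensor of [6]. For $\mathbf z\in\mathbb R^k$ with mean $\bar z$, define the star cost

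$$
\operatorname{st}(\mathbf z)=2^{-k}\sigma\sum_{i=1}^k(z_i-\bar z)^k,\qquad\sigma=\frac{k^k}{(k-1)^k+k-1}.
$$

For regular $G$, the variational formula [6, Theorem 2.6] reads

$$
\tau(G):=2^{-k}k\,n^{k/2-1}\lambda_1(G)=\min_{\mathbf y\text{ standardized}}\sum_ew_e\operatorname{st}(\mathbf y|_e).
$$

By [6, Lemma 2.7], we have $\operatorname{st}\le1$ on sign vectors, with equality when exactly one sign differs from the rest. Since the cost vanishes on constant vectors, $\tau(G)\le\operatorname{bis}(G)$ for every regular $G$. So $\tau$ is a lower bound of the same kind as $\lambda_L$.

**Theorem 4.3.** *Let $k\ge4$ be even and $0<\varepsilon<1$. There is $c>0$ such that, for every large $n$ divisible by $4$, some regular $3k$-sparse hypergraph $G$ on $n$ vertices satisfies*

$$
\tau(G)\ge(1-\varepsilon)\operatorname{bis}(G)>0,
$$

*whereas every sound matrix Laplacian of size at most $e^{cn}$ satisfies*

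$$
\underline\lambda_L(G)\le\Big(\frac{4(k-1)}{k^2}+\varepsilon\Big)\operatorname{bis}(G).
$$

*Proof.* Take $G=G_{2,\omega}$, so that $\tau(G)\le\operatorname{bis}(G)\le\omega$. Let $\mathbf y$ attain $\tau(G)$, and let its means on the two groups be $a$ and $-a$. Its average variance within the groups is $v=1-a^2$.

Since $\sigma\ge1$, the star cost is at least $2^{1-k}$ times the $(k/2)$th power of the variance. By Jensen's inequality and (17), the two copies of $H$ contribute at least

$$
(1-\omega)2^{1-k}\Big(\frac v{1024k}\Big)^{k/2}\ge\Big(\frac v{4096k}\Big)^{k/2}.
$$

Hence $v\le4096k\,\omega^{2/k}$.

For fixed $i$, each position of a link runs through its whole group as $t$ varies. So the average of $\mathbf y|_e$ over these links is $\pm(a,\dots,a,-a)$. Convexity of the star cost gives

$$
\tau(G)\ge\omega a^k=\omega(1-v)^{k/2}\ge\omega\big(1-2048k^2\omega^{2/k}\big).
$$

Fix $\omega=\omega(k,\varepsilon)$ so that the right side is at least $(1-\varepsilon/4)\omega$. This proves the first assertion and shows that $\operatorname{bis}(G)\ge(1-\varepsilon/4)\omega$.

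For small $c$ and large $n$, Lemma 4.1 gives $\underline\lambda_L(G)\le(4(k-1)/k^2+\varepsilon/4)\omega$. The second assertion follows. ∎

Theorem 4.3 compares the strength of two eigenvalue bounds. It makes no claim about the cost of computing $\lambda_1(G)$.

## 5. Conclusion.

On regular linear hypergraphs of bounded degree with a delocalized clique-expansion Fiedler vector, no sound matrix Laplacian of subexponential size improves asymptotically on the clique expansion at its worst labeling. Nor can such a matrix improve the Cheeger inequality by more than a constant factor. The Laplacian tensor of Chen, Qi, and Zhang is not subject to the first kind of limitation: on the hypergraphs of Theorem 4.3 it is nearly exact, while all these matrices lose a factor of about $k/4$.

Two questions remain open. One is the optimal exponent in the approximation ratio of section 4.2, where we obtain $1/4$. The other is how much larger matrices can gain on hypergraphs whose edges overlap heavily.

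## Appendix A. Proof of Lemma 2.1.

Let $X$ have density $x\le1/2$. Its standardized indicator has energy at most $\operatorname{cut}(X)/(4x(1-x))\le\operatorname{cut}(X)/(2x)$. So $\mu(G)\le\phi(G)$.

For the lower bound, write $\operatorname{osc}_e\mathbf z=\max_e\mathbf z-\min_e\mathbf z$. Its square is at most $2k$ times the variance of $\mathbf z$ on $e$. Subtract a median from a minimizer of $\mathcal E_G$, which does not decrease its norm. After scaling, either the positive or the negative part is a vector $\mathbf z\ge0$ with support of size at most $n/2$, with $\|\mathbf z\|^2=n$, and with

$$
\varrho:=\sum_ew_e(\operatorname{osc}_e\mathbf z)^2\le2k\mu(G).
$$

Regularity gives $\sum_ew_e(\min_e\mathbf z)^2\le1$. By the Cauchy–Schwarz inequality,

$$
2\phi(G)\le\int_0^\infty\operatorname{cut}(\{i:z_i^2>t\})\,dt
=\sum_ew_e\operatorname{osc}_e\mathbf z\,\big(\operatorname{osc}_e\mathbf z+2\min_e\mathbf z\big)\le\varrho+2\sqrt\varrho.
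$$

Since $\phi(G)\le1$, this forces $\varrho\ge\phi(G)^2/2$. ∎
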